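# $k$-contraction in Lurie systems: an LMI condition that is tight up to an absolute constant for compound Euclidean norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ofir, Ovseevich and Margaliot gave a Riccati-type sufficient condition for $k$-contraction of a Lurie system in a compound Euclidean norm $|Q^{(k)}z|_2$. We show that it can underestimate the admissible gain of the nonlinearity by an arbitrarily large factor, and we replace the Riccati inequality by a weaker linear matrix inequality (LMI). Our main result is a converse. If some compound Euclidean norm certifies $k$-contraction for all feedbacks of gain at most $\min\{2\sqrt2k+2.1,\,10^4\}$, then the LMI certifies it for all feedbacks of gain at most one. The loss is therefore bounded independently of $k$ and of all dimensions. For a prescribed $Q$, the same guarantee is achieved by a polynomial-size LMI that involves no compounds. For prescribed $Q$ and variable $k$, no polynomial-time test achieves the factor $1.01$ unless P = NP.

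## 1. Introduction

Let $\dot x=Ax+Bu$, $y=Cx$ be a linear system with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^q$. Closing the loop with a continuously differentiable feedback $u=-\Phi(t,y)$ gives the Lurie system
$$\dot x=Ax-B\Phi(t,Cx).\tag{1}$$
Write $J_\Phi=\partial\Phi/\partial y$, and call $\sup\|J_\Phi\|$ the *gain* of $\Phi$.

Contraction of (1) in a Euclidean norm, for all feedbacks of a given gain, is characterized exactly by an LMI (Petersen, 1987; Shima et al., 2025). Contraction excludes multistability, and this motivates $k$-contraction, the exponential decay of $k$-dimensional volumes (Muldowney, 1990; Wu et al., 2022). For instance, bounded solutions of a time-invariant $2$-contractive system converge to equilibria (Li and Muldowney, 1995).

Ofir et al. (2024, Theorem 1) proved that a $k$-algebraic Riccati inequality ($k$-ARI), together with a gain condition, implies $k$-contraction of (1) in a norm $|Q^{(k)}z|_2$. They asked whether the $k$-ARI can be treated by LMIs. Ofir et al. (2023) extended the theorem to nonlinear plants and state-dependent metrics, and Richardson et al. (2025) gave conditions for Lurie networks. Other approaches use inertia-constrained Lyapunov inequalities (Cecilia et al., 2023), small-gain arguments for $k=2$ (Angeli et al., 2023), or frequency inequalities for compound operators (Anikushin, 2023). For nonlinear systems these are sufficient conditions. To our knowledge, these works do not bound the loss of gain when $k>1$.

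Here we give a sufficient condition that contains the theorem of Ofir et al. (2024). Relative to constant compound Euclidean norms, it loses at most an absolute constant factor in the gain. The form of the certificate is standard: it is a degree-two matrix sum of squares in the sense of Scherer and Hol (2006). Measuring conservatism by a gain factor follows the matrix cube theorems (Ben-Tal et al., 2003). The main contribution is the dimension-free bound on this factor. We complement it with a hardness result.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Put $\langle X,Y\rangle=\operatorname{tr}X^TY$ and, for $D\succeq0$, $\|X\|_D=\|D^{1/2}X\|_F$. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order, and the singular values are padded with zeros. Finally, $\mathbb B=\{\Delta\in\mathbb R^{m\times q}:\|\Delta\|\le1\}$.

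Section 2 collects the tools. Section 3 states the results and Section 4 proves them. Section 5 gives an example, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Matrix compounds

Fix $k\in\{1,\dots,n\}$ and let $r=\binom nk$. The multiplicative compound $M^{(k)}$ is the matrix of $k\times k$ minors of $M$. The additive compound is $M^{[k]}=\frac d{d\varepsilon}(I+\varepsilon M)^{(k)}|_{\varepsilon=0}$. It is linear in $M$, and
$$I^{[k]}=kI,\qquad (QMQ^{-1})^{[k]}=Q^{(k)}M^{[k]}(Q^{(k)})^{-1}.$$
For symmetric $S$, Ky Fan's principle gives
$$\Lambda_k(S):=\sum_{i=1}^k\lambda_i(S)=\lambda_1(S^{[k]})=\max_{\Pi\in\mathcal F}\operatorname{tr}\Pi S,\tag{2}$$
where $\mathcal F=\{\Pi:0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi=k\}$.

A map on symmetric matrices is *completely positive* (CP) if it has the form $X\mapsto\sum_iY_iXY_i^T$.

**Lemma 1.** *The maps $Z\mapsto Z^{[k]}$ and $Z\mapsto(\operatorname{tr}Z)I_r-Z^{[k]}$ are CP.*

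*Proof.* Let $a_j(x)$ be the matrix of $x\wedge\cdot:\bigwedge^{j-1}\mathbb R^n\to\bigwedge^j\mathbb R^n$. Then
$$(xx^T)^{[k]}=a_k(x)a_k(x)^T,\qquad |x|^2I-(xx^T)^{[k]}=a_{k+1}(x)^Ta_{k+1}(x).$$
Both right-hand sides have the form $\sum_iY_ixx^TY_i^T$, and the matrices $xx^T$ span the symmetric matrices. ∎

### 2.2 Matrix measures

Let $J(\Delta)=A-B\Delta C$, so the Jacobian of (1) is $J(J_\Phi(t,Cx))$. Suppose that $P\succ0$ and that $PJ^{[k]}+(J^{[k]})^TP\preceq-2\eta P$ for all these Jacobians, with $\eta>0$. Then the matrix measure of $J^{[k]}$ induced by $|P^{1/2}z|$ is at most $-\eta$, and (1) is $k$-contractive with rate $\eta$ (Wu et al., 2022).

For $Q\succ0$, define
$$S_Q(\Delta)=QJ(\Delta)Q^{-1}+Q^{-1}J(\Delta)^TQ,\qquad \rho_Q(\gamma)=\max_{\|\Delta\|\le\gamma}\Lambda_k(S_Q(\Delta)).$$
Then $\rho_Q(\gamma)/2$ is the worst matrix measure of $J^{[k]}$ in the *compound Euclidean norm* $|Q^{(k)}z|$. Since linear feedbacks are allowed, this norm certifies $k$-contraction for every feedback of gain at most $\gamma$ exactly when $\rho_Q(\gamma)<0$.

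### 2.3 Sums of squares

A symmetric $d\times d$ matrix polynomial in $\Delta$ is *SOS* if it equals $M(\Delta)M(\Delta)^T$ for an affine matrix function $M$. Let $\mathcal C_d$ be the convex cone of polynomials
$$\text{SOS}+\mathcal U(I_q-\Delta^T\Delta)+\mathcal V(I_m-\Delta\Delta^T),\qquad \mathcal U,\mathcal V\text{ CP}.$$
Its elements are positive semidefinite on $\mathbb B$, and CP maps send these cones into one another. The three terms depend linearly on positive semidefinite Gram matrices of orders $d(1+mq)$, $dq$ and $dm$. Hence membership in $\mathcal C_d$ is an LMI.

The Gram matrices $I,I/2,I/2$ give a positive multiple of $I_d$. Arbitrary symmetric Gram matrices give all symmetric polynomials of degree at most two. Thus $I_d$ is an interior point of $\mathcal C_d$ in that space.

## 3. Main result

Put $\tilde A=QAQ^{-1}$, $\tilde B=QB$ and $\tilde C=CQ^{-1}$. Ofir et al. (2024) assume the $k$-ARI
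$$\Lambda_k(\tilde A+\tilde A^T+\tilde B\tilde B^T+\tilde C^T\tilde C)\le-\eta_1\tag{3}$$
and that one of the following holds for all $t,y$:
$$\Lambda_k\big(\tilde C^T(J_\Phi^TJ_\Phi-I)\tilde C\big)\le-\eta_2,\qquad \Lambda_k\big(\tilde B(J_\Phi J_\Phi^T-I)\tilde B^T\big)\le-\eta_2.\tag{4}$$

Our condition also has a part for the linear system and a part for the feedback. It has a compound-free version, which uses the following number. Let $\omega_Q$ be the infimum of all $\omega$ for which there are $\lambda\in\mathbb R$ and a matrix polynomial $Z(\Delta)$ with
$$Z\in\mathcal C_n,\qquad Z+\lambda I-S_Q\in\mathcal C_n,\qquad \omega-k\lambda-\operatorname{tr}Z\in\mathcal C_1.\tag{5}$$
The size of this semidefinite program is polynomial in $n,m,q$ and independent of $k$.

**Theorem 1.** *Suppose that there are an $r\times r$ matrix $P\succ0$, CP maps $\mathcal U,\mathcal V$, and $\eta_1,\eta_2\in\mathbb R$ such that*
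$$-PJ(\Delta)^{[k]}-(J(\Delta)^{[k]})^TP-\eta_1P-\mathcal U(I-\Delta^T\Delta)-\mathcal V(I-\Delta\Delta^T)\ \text{ is SOS}\tag{6}$$
*and, for all $t,y$,*
$$\mathcal U(J_\Phi^TJ_\Phi-I)+\mathcal V(J_\Phi J_\Phi^T-I)\preceq-\eta_2P.\tag{7}$$
*If $\eta_1+\eta_2>0$, then (1) is $k$-contractive with rate $(\eta_1+\eta_2)/2$ in the norm $|P^{1/2}z|$. Moreover, with $P=(Q^{(k)})^2$ and suitable $\mathcal U,\mathcal V$:*

*(a) conditions (3) and (4) imply (6) and (7), with the same $\eta_1,\eta_2$;*

*(b) the inequality $\omega_Q<-\eta_1$ implies (6).*

For fixed $\eta_1$, condition (6) is an LMI jointly in the metric $P$ and the multipliers. Condition (7) holds with $\eta_2=0$ whenever $\Phi$ has gain at most one. Our main result is the converse.

**Theorem 2.** *Let $K_1=1$, and let $K_k=\min\{2\sqrt2k+2.1,\ 10^4\}$ for $k\ge2$. For all $A,B,C$, all $k$ and all $Q\succ0$,*
$$\rho_Q(1)\le\omega_Q\le\rho_Q(K_k).$$
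*In particular, suppose that some compound Euclidean norm certifies $k$-contraction with rate $\eta$ for all feedbacks of gain at most $K_k$. Then (6) is feasible for every $\eta_1<2\eta$.*

**Remark 1.** Replacing $B$ by $\gamma B$ shows that the supremal gain certified by (6) is at least $1/K_k$ times that of the best compound Euclidean norm. No such bound holds for (3)–(4), even for $n=3$ and $k=2$; see Section 5. The constant $10^4$ has not been optimized.

For a prescribed norm, an efficient test must lose some constant factor unless P = NP.

**Theorem 3.** *Given rational $A,B,C$ and an integer $k$, it is NP-hard to distinguish $\rho_I(1.01)<0$ from $\rho_I(1)>0$.*

The compound-free test can also be optimized over $Q$ without spurious local minima. Kawan et al. (2021) use a related geodesic convexity for entropy estimates.

**Proposition 1.** *The function $Q\mapsto\omega_Q$ is convex along every curve $Q_t=(Q_0e^{2tX}Q_0)^{1/2}$ with $Q_0\succ0$ and $X=X^T$. Hence every local minimum is global.*

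*Proof.* Define $\omega(S)$ for Hermitian affine pencils $S(\Delta)$ by (5), allowing Hermitian Gram matrices. This function is finite, convex and invariant under unitary conjugation. Taking real parts shows that it agrees with the original definition on real pencils.

The Hermitian part of $2e^{zX}Q_0J(\Delta)Q_0^{-1}e^{-zX}$ is harmonic in $z\in\mathbb C$, so its image under $\omega$ is subharmonic. This image depends only on $t=\operatorname{Re}z$ and equals $\omega_{Q_t}$, so it is convex in $t$. Any two positive definite matrices lie on such a curve. ∎

## 4. Proof of main result

### 4.1 Proof of Theorem 1

Evaluating (6) at $\Delta=J_\Phi$ and using (7) gives $PJ^{[k]}+(J^{[k]})^TP\preceq-(\eta_1+\eta_2)P$. This proves the first claim.

For (a) and (b), note that when $P=(Q^{(k)})^2$,
$$PJ^{[k]}+(J^{[k]})^TP=Q^{(k)}S_Q^{[k]}Q^{(k)}.$$
If $R$ is the matrix in (3), then
$$R-S_Q=(\tilde B+\tilde C^T\Delta^T)(\tilde B+\tilde C^T\Delta^T)^T+\tilde C^T(I-\Delta^T\Delta)\tilde C.$$
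By (3) and Lemma 1, condition (6) holds with $\mathcal U(X)=Q^{(k)}(\tilde C^TX\tilde C)^{[k]}Q^{(k)}$ and $\mathcal V=0$. Then (7) is the first condition in (4). The second condition is symmetric. This proves (a).

For (b), take $\lambda,Z$ satisfying (5) with $\omega=-\eta_1$. Then
$$-\eta_1I-S_Q^{[k]}=(Z+\lambda I-S_Q)^{[k]}+\big((\operatorname{tr}Z)I-Z^{[k]}\big)+(\omega-k\lambda-\operatorname{tr}Z)I,$$
which lies in $\mathcal C_r$ by Lemma 1. ∎

The last identity also proves $\rho_Q(1)\le\omega_Q$. The other inequality in Theorem 2 requires an auxiliary result.

### 4.2 An interpolation lemma

The next lemma is what removes the dependence on $k$. Its proof uses a level-set decomposition in the spirit of Calderón and Zygmund. The notation in this subsection is local.

**Lemma 2.** *Let $T\succeq0$ and $0\preceq D\preceq I$ be $d\times d$ matrices. Let $\mathcal B$ be a bilinear form on $\mathbb R^{d\times m}\times\mathbb R^{d\times q}$ with*
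$$|\mathcal B(X,Y)|\le\min\big\{\|X\|_D\|Y\|_D,\ \|D^{1/2}X\|_*\|Y\|,\ \|X\|\,\|D^{1/2}Y\|_*\big\}.\tag{8}$$
*Let $\nu:(0,\infty)\to\{0,1,\dots\}$ be nonincreasing, with $w=\int_0^\infty\nu<\infty$. Suppose that $B,F$ satisfy*
$$\sigma_{2\nu(s)+1}\big((T+sI)^{-1/2}B\big)\,\sigma_{2\nu(s)+1}\big((T+sI)^{-1/2}F\big)\le2\quad\text{for all }s>0.\tag{9}$$
*Then $|\mathcal B(B,F)|\le1000\operatorname{tr}TD+1400w$.*

*Proof.* Replace $B,F$ by $B/2,F/2$, so that the bound in (9) becomes $1/2$. Let $M=D^{1/2}TD^{1/2}$ and $\tau=\operatorname{tr}M$.

*Step 1: nested subspaces.* Choose $s_0>\|T\|$ with $\nu(s_0)=0$, and let $s_j=2^{-j}s_0$. Let $\Theta_j$ and $\Xi_j$ be the spectral projections of $T$ and $M$ for the interval $(s_j,\infty)$. Thus $\Theta_0=\Xi_0=0$.

Fix a large integer $j_*$. For $j<j_*$, let $P_j$ be the orthogonal projection onto the set of $v\in\mathbb R^m$ such that, for every $l\le j$:

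- $v$ is orthogonal to the first $2\nu(s_l)$ right singular vectors of $(T+s_lI)^{-1/2}B$;
- $\Xi_lD^{1/2}\Theta_lBv=0$.

Put $P_j=0$ for $j\ge j_*$, and define $P'_j$ in the same way from $F$. Both sequences decrease from the identity. Their coranks are at most
$$N_j=\sum_{l\le j}\big(2\nu(s_l)+\operatorname{rank}\Xi_l\big)\quad(j<j_*),\qquad N_j=m+q\quad(j\ge j_*).$$
Since $\sum_ls_l\nu(s_l)\le2w$ and $\sum_ls_l\operatorname{rank}\Xi_l\le2\tau$,
$$\mathcal N:=\sum_jN_js_j\le8w+4\tau+2(m+q)s_{j_*}.\tag{10}$$

*Step 2: a walk of scalings.* Let $\beta_j=\|(T+s_jI)^{-1/2}BP_j\|^2$ and $\beta'_j=\|(T+s_jI)^{-1/2}FP'_j\|^2$. Then $\beta_j\beta'_j\le1/4$, and each sequence at most doubles in one step. We construct integers $h_j$ with $h_{j+1}=h_j\pm1$ and
$$\beta_j\le2^{-h_j},\qquad\beta'_j\le2^{h_j}.\tag{11}$$
The product bound allows a choice of $h_0$. If $\beta_{j+1}\le2^{-h_j-1}$, step up. Otherwise $\beta'_{j+1}\le2^{h_j-1}$, and we step down. After time $j_*$ the steps are unconstrained, and we make the walk visit every integer infinitely often.

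For each $h\in\mathbb Z$, cut the time axis at the visits to $h$. Call a resulting interval $[i,j]$ a *valley* at level $h$ if the walk is at most $h$ on it, and a *hill* otherwise. We have $h_j=h$, and $h_i=h$ unless $i=0$. Over all levels, each $j\ge1$ is the right endpoint of exactly one interval. We say that step $a$ lies in $[i,j]$ if $i\le a<j$.

Write $P_{ij}=P_i-P_j$ and $\pi_a=P_a-P_{a+1}$, and similarly with primes. Summing over the intervals at level $h$, define
$$G_h=\sum_{\rm hills}BP_{ij}+\sum_{\rm valleys}\Theta_iBP_{ij},\qquad G'_h=\sum_{\rm valleys}FP'_{ij}+\sum_{\rm hills}\Theta_iFP'_{ij}.$$
The pair $(G_h,G'_h)$ equals $(0,F)$ for large positive $h$, and $(B,0)$ for large negative $h$.

*Step 3: a square-sum estimate.* We claim that
$$\sum_h2^h\|G_h\|_D^2\le\Gamma,\qquad\sum_h2^{-h}\|G'_h\|_D^2\le\Gamma,\qquad\Gamma:=10\mathcal N+24\tau.\tag{12}$$
By symmetry it suffices to treat $G_h$. Its summands are orthogonal, so we estimate them separately. We use $\Theta_i(T+s_iI)\preceq2T$ and $(I-\Theta_i)(T+s_iI)\preceq2s_iI$.

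For the hills, the definition of $P_a$ gives
$$D^{1/2}BP_a=\big[(I-\Xi_a)D^{1/2}\Theta_a+D^{1/2}(I-\Theta_a)\big]BP_a.$$
The bracket, multiplied on the right by $(T+s_aI)^{1/2}$, has squared norm at most $2s_a+2s_a$. Hence $\|D^{1/2}BP_a\|^2\le4s_a2^{-h_a}$. Step $a$ lies in a hill only at levels $h\le h_a$. The hills therefore contribute at most $8\sum_as_a\operatorname{rank}\pi_a$. Summation by parts bounds this by $8\mathcal N$.

Valleys with $i=0$ contribute nothing. For the others, put $Y=D^{1/2}\Theta_iBP_{ij}$. Since $\Xi_iY=0$,
$$\|Y\|_F^2=\|(I-\Xi_j)Y\|_F^2+\|(\Xi_j-\Xi_i)Y\|_F^2.$$
The matrix $(I-\Xi_j)Y$ has rank at most $N_j$ and squared norm at most $2s_j2^{-h}$. These terms contribute at most $2\mathcal N$ in total.

Expand the remaining terms in an orthonormal eigenbasis of $M$. Fix an eigenvector $\xi$ with eigenvalue $\mu\in(s_{a+1},s_a]$, and put $z=D^{1/2}\xi$. This eigenvector occurs exactly in the valleys containing step $a$. There is one such valley at each level $h\ge\max\{h_a,h_{a+1}\}$. Its left endpoint $i(h)$ is nonincreasing in $h$ and is eventually zero.

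Let $z_l=(\Theta_{i(l)}-\Theta_{i(l+1)})z$. Then $\sum_lz_l^TTz_l\le\mu$. For $l\ge h$ we have $P_{i(h)}\preceq P_{i(l)}$, so (11) gives
$$2^{h/2}|P_{i(h)}B^T\Theta_{i(h)}z|\le\sum_{l\ge h}2^{(h-l)/2}(2z_l^TTz_l)^{1/2}.$$
By Young's convolution inequality, the squares of these numbers sum to at most $2(1-2^{-1/2})^{-2}\mu\le24\mu$. Summing over $\xi$ proves (12).

*Step 4: pairing the levels.* Let $X_h=G_{h-1}-G_h$ and $Y_h=G'_{h+1}-G'_h$. Then $B=\sum X_h$ and $F=\sum Y_h$. With $c=1+\sqrt2$, (12) gives
$$\sum_h2^h\|X_h\|_D^2\le c^2\Gamma,\qquad\sum_h2^{-h}\|Y_h\|_D^2\le c^2\Gamma.$$
By the first bound in (8),
$$\Big|\sum_{l<h}\mathcal B(X_h,Y_l)\Big|=\Big|\sum_h\mathcal B(X_h,G'_h)\Big|\le c\Gamma.$$

Now let $l\ge h$. The matrix $X_h\pi_a$ vanishes unless $a$ lies in a valley at level $h$. The matrix $Y_l\pi'_b$ vanishes unless $b$ lies in a hill at level $l$, and hence in a hill at level $h$. So nonzero terms $\mathcal B(X_h\pi_a,Y_l\pi'_b)$ have $a\ne b$. Those with $a<b$ sum to
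$$\sum_h\ \sum_{\text{valleys }[i,j]\text{ at level }h}\mathcal B\big(X_hP_{ij},(F-G'_h)P'_j\big).\tag{13}$$
The second argument is the sum of $(I-\Theta_{i'})FP'_{i'j'}$ over the hills $[i',j']$ at level $h$ with $i'\ge j$. These terms have orthogonal row spaces and squared norms at most $2s_{i'}2^h$. The left endpoints $i'$ differ by at least two, so
$$\|(F-G'_h)P'_j\|^2\le\tfrac83s_j2^h.$$
Also, $\|D^{1/2}X_hP_{ij}\|_*\le\sqrt{N_j}\,\|X_hP_{ij}\|_D$. By the second bound in (8) and Cauchy–Schwarz, the modulus of (13) is at most $c(\frac83\Gamma\sum N_js_j)^{1/2}$, where $j$ runs over the right endpoints of valleys.

The terms with $b<a$ are treated symmetrically, using the third bound in (8) and the right endpoints of hills. Altogether,
$$|\mathcal B(B,F)|\le c\Big(\Gamma+\sqrt{16\,\Gamma\mathcal N/3}\Big)\le c\big(\tfrac43\Gamma+4\mathcal N\big).$$
Multiply by $4$ to undo the initial scaling, use (10), and let $j_*\to\infty$. The result is at most $979\tau+1340w$. ∎

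### 4.3 Proof of Theorem 2

Let $K=K_k$ and $S=S_Q(0)$. In this subsection, rename $-KQB$ as $B$, and put
$$F=Q^{-1}C^T,\qquad E(\Delta)=B\Delta F^T+F\Delta^TB^T.$$
Thus $S_Q=S+E/K$. Fix any $e>0$ with $\rho_Q(K)\le\Lambda_k(S)+e$. By (2),
$$\operatorname{tr}\Pi(S+E(\Delta))\le\Lambda_k(S)+e\quad\text{for all }\Pi\in\mathcal F,\ \Delta\in\mathbb B.\tag{14}$$
Since $\rho_Q(K)\ge\Lambda_k(S)$, it suffices to prove that $\omega_Q\le\Lambda_k(S)+e$.

**Step 1: duality.** Program (5) is bounded below. It is strictly feasible because $I_d$ is interior to $\mathcal C_d$. Conic duality gives linear functionals $\varphi,\psi$, nonnegative on $\mathcal C_n$, and $\mathbb E$, nonnegative on $\mathcal C_1$, such that
$$\mathbb E1=1,\qquad\varphi+\psi=\mathbb E\circ\operatorname{tr},\qquad\varphi(I)=k,\qquad\varphi(S_Q)=\omega_Q.$$
Extend $\varphi,\psi$ to nonsymmetric polynomials by symmetrization. On constants, $\varphi(M)=\operatorname{tr}DM$ and $\psi(M)=\operatorname{tr}(I-D)M$ for some $D\in\mathcal F$. Put $\tau_0=\Lambda_k(S)-\operatorname{tr}DS\ge0$. Our goal is now
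$$\varphi(E)\le K(\tau_0+e).\tag{15}$$

The form $(X,Y)\mapsto\varphi(X\Delta Y^T)$ satisfies (8). Indeed, Cauchy–Schwarz gives
$$\varphi(X\Delta Y^T)^2\le\varphi(XX^T)\,\varphi(Y\Delta^T\Delta Y^T)\le\|X\|_D^2\|Y\|_D^2.$$
For a unit vector $v$, it also gives
$$\varphi(Xvv^T\Delta Y^T)^2\le|D^{1/2}Xv|^2\ \mathbb E|Y\Delta^Tv|^2\le|D^{1/2}Xv|^2\|Y\|^2.$$
Taking square roots and summing over a basis of right singular vectors of $D^{1/2}X$ gives the second bound in (8). The third is symmetric. The same bounds hold for $\psi$, with $I-D$ in place of $D$.

We also need the following inequality, valid for any $D\succeq0$, symmetric $M$, and $c>0$:
$$\operatorname{tr}DM+c\|B\|_D\|F\|_D\le(\operatorname{tr}D)\max_{|x|=1}\big(x^TMx+c|B^Tx||F^Tx|\big).\tag{16}$$
The traceless matrix $D^{1/2}(\|F\|_D^2BB^T-\|B\|_D^2FF^T)D^{1/2}$ has zero diagonal in some orthonormal basis $\xi_i$. The vectors $x_i=D^{1/2}\xi_i$ then satisfy $\sum x_ix_i^T=D$ and $\sum|B^Tx_i||F^Tx_i|=\|B\|_D\|F\|_D$. This proves (16).

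For $k=1$, (16) with $M=S$ and $c=2$ gives $\omega_Q\le\rho_Q(1)$. For $k=n$ we have $D=I$, so $\psi(E)=0$. Since $\mathbb E\Delta\in\mathbb B$ by Cauchy–Schwarz, $\varphi(E)=\operatorname{tr}E(\mathbb E\Delta)\le e$. Assume from now on that $1<k<n$.

Let $H$ be spanned by $k$ leading eigenvectors of $S$, let $\Pi_H$ be the projection onto $H$, and let $L=H^\perp$. Write $S=S_H\oplus S_L$, and let $B_H,B_L,F_H,F_L$ be the row blocks of $B,F$. Put $D_L=D_{LL}$ and $D_H=I-D_{HH}$. Then
$$t:=\operatorname{tr}D_L=\operatorname{tr}D_H,\qquad\tau_0=\operatorname{tr}S_HD_H-\operatorname{tr}S_LD_L.$$
Padding blocks with zeros, we have
$$\varphi(E)=\operatorname{tr}E_{HH}(\mathbb E\Delta)+\mathcal D+\mathcal O,\tag{17}$$
where
$$\mathcal D=2\varphi(B_L\Delta F_L^T)-2\psi(B_H\Delta F_H^T),\qquad\mathcal O=2\varphi(E_{HL}).$$
The first term in (17) is at most $e$, by (14) with $\Pi=\Pi_H$.

**Step 2: two consequences of (14).** For $W:L\to H$, put
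$$\delta(W)=\operatorname{tr}S_HWW^T-\operatorname{tr}S_LW^TW.$$
Shifting $S$ by $\lambda_k(S)I$ does not change $\delta$. Hence $\delta$ is nonnegative and can be written as a nondecreasing linear function of $(WW^T,W^TW)$. We claim that
$$2\langle W,E_{HL}(\Delta)\rangle\le e(1+\|W\|^2)+\delta(W)\quad\text{for all }\Delta\in\mathbb B.\tag{18}$$
Consider
$$\Pi_\pm=\Pi_H+\frac1{1+\|W\|^2}\begin{bmatrix}-WW^T&\pm W\\\pm W^T&W^TW\end{bmatrix}.$$
On the plane of a singular pair $Wx=\sigma y$, this is a convex combination of the projections onto $y$ and onto $y\pm\sigma x$. Hence $\Pi_\pm\in\mathcal F$. Averaging (14) over $(\Pi_\pm,\pm\Delta)$ gives (18).

Next, let $x_1,\dots,x_j\in L$ and $y_1,\dots,y_j\in H$ be orthonormal, and put $z_i=x_i+\sqrt{-1}\,y_i$. If all signed sums $\sum\varepsilon_i\Delta_i$ lie in $\mathbb B$, then
$$\sum_i|z_i^TB\Delta_iF^Tz_i|\le e+\tfrac12\sum_i(y_i^TSy_i-x_i^TSx_i).\tag{19}$$
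To see this, compress $E(\Delta_i)$ to the plane spanned by $x_i,y_i$. Its two eigenvalues differ by $2|z_i^TB\Delta_iF^Tz_i|$. Let $w_{i,+},w_{i,-}$ be orthonormal eigenvectors for the larger and the smaller one. Apply (14) with
$$\Pi=\Pi_H+\sum_i(w_{i,\varepsilon_i}w_{i,\varepsilon_i}^T-y_iy_i^T),\qquad\Delta=\sum_i\varepsilon_i\Delta_i,$$
and average over independent signs $\varepsilon_i$. This gives (19).

**Step 3: a dimension-free bound on $\mathcal D$.** For $i=1,\dots,n-k$, define recursively
$$p_i=\max\{x^TSx+|V_iB^Tx||U_iF^Tx|:\ x\in L,\ |x|=1,\ x\perp x_1,\dots,x_{i-1}\}.$$
Here $V_i$ and $U_i$ project onto the orthogonal complements of $v_1,\dots,v_{i-1}$ and $u_1,\dots,u_{i-1}$. The vector $x_i$ is a maximizer. The vectors $v_i,u_i$ are the normalizations of $V_iB^Tx_i,U_iF^Tx_i$, or zero if these vanish. Define $p'_i,y_i$, for $i\le k$, by the same procedure on $H$ with $-S$ in place of $S$.

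Both sequences are nonincreasing. By Courant–Fischer, $p_i\ge\lambda_i(S_L)$ and $p'_i\ge\lambda_i(-S_H)$. Apply (19) with $\Delta_i=v_iu_i^T$, once for each procedure, and add the results. This gives
$$\sum_{i\le j}(p_i+p'_i)\le2e\quad\text{for all }j\le\min\{k,n-k\}.$$

Extend both sequences by $+\infty$ at $i=0$ and by $-\infty$ after their last terms. Let $j$ be the last index with $p_j+p'_j>0$. The intervals $[p_{j+1},p_j]$ and $[-p'_j,-p'_{j+1}]$ contain a common real number $\lambda$. Put
$$w_L=\sum_{i\ge1}(p_i-\lambda)_+,\qquad w_H=\sum_{i\ge1}(p'_i+\lambda)_+.$$
Then $w_L+w_H\le2e$.

Let $T_L=(\lambda I-S_L)_+$ and $\nu(s)=\#\{i\ge1:p_i>\lambda+s\}$, so that $\int\nu=w_L$. Fix $s>0$ and let $i=\nu(s)+1$. For $x\in L$ orthogonal to $x_1,\dots,x_{i-1}$,
$$|V_iB^Tx||U_iF^Tx|\le x^T(T_L+sI)x.$$
Equip this subspace with the Euclidean norm given by the right-hand side. Testing on the bisector of two leading singular vectors with nonnegative inner product shows that the norms of $V_iB^T$ and $U_iF^T$ on it have product at most $2$. The restriction on $x$ and the projection $V_i$ or $U_i$ are each perturbations of rank at most $\nu(s)$. Thus (9) holds for $(T_L,B_L,F_L)$.

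The same argument applies on $H$, with $T_H=(S_H-\lambda I)_+$. Moreover,
$$\operatorname{tr}T_LD_L+\operatorname{tr}T_HD_H\le\tau_0+\operatorname{tr}(S_L-\lambda I)_++\operatorname{tr}(\lambda I-S_H)_+\le\tau_0+2e.$$
Lemma 2, applied to $\varphi$ on $L$ and to $\psi$ on $H$, yields
$$\mathcal D\le2000\tau_0+9600e.\tag{20}$$

**Step 4: a bound on $\mathcal D$ for small $k$.** Take unit vectors $x\in L$, $y\in H$, and let $z=x+\sqrt{-1}\,y$. Up to phases,
$$B^Tz=a_1v_1+\sqrt{-1}\,a_2v_2,\qquad F^Tz=b_1u_1+\sqrt{-1}\,b_2u_2,$$
where $a_1\ge a_2\ge0$, $b_1\ge b_2\ge0$, and each pair of real vectors is orthonormal (vectors with zero coefficient are omitted). For $\Delta=v_1u_1^T-v_2u_2^T$,
$$|z^TB\Delta F^Tz|=a_1b_1+a_2b_2\ge|B^Tz||F^Tz|/\sqrt2.$$
Hence (19) and Cauchy–Schwarz give
$$\big(x^TSx+\sqrt2|B^Tx||F^Tx|\big)+\big(-y^TSy+\sqrt2|B^Ty||F^Ty|\big)\le2e.$$
Applying (16) on $L$ and on $H$, together with the first bound in (8), gives
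$$\mathcal D\le\sqrt2(\tau_0+2et).\tag{21}$$

**Step 5: bounds on $\mathcal O$.** Choose an $\mathbb E$-orthonormal basis $g_0=1,g_1,\dots$ of the affine functions of $\Delta$, modulo those with $\mathbb Eg^2=0$. By Cauchy–Schwarz, such null functions do not affect the expressions below. Expand $\Delta=\sum g_\alpha\Delta_\alpha$. Then
$$\sum\Delta_\alpha\Delta_\alpha^T\preceq I,\qquad\sum\Delta_\alpha^T\Delta_\alpha\preceq I.\tag{22}$$

Define symmetric matrices $\Pi_\alpha$ by $\operatorname{tr}\Pi_\alpha M=\varphi(g_\alpha M)$, so $\Pi_0=D$. For $x\in\mathbb R^n$, put $\ell=\sum g_\alpha\Pi_\alpha x$ and $s=\sum|\Pi_\alpha x|^2$. Then $\varphi(x\ell^T)=s$ and $\varphi(\ell\ell^T)\le\mathbb E|\ell|^2=s$. Cauchy–Schwarz gives $s\le x^TDx$, that is, $\sum\Pi_\alpha^2\preceq D$. The blocks $W_\alpha=(\Pi_\alpha)_{HL}$ therefore satisfy
$$\sum W_\alpha W_\alpha^T\preceq D_H-D_H^2\preceq\tfrac14I,\qquad\sum W_\alpha^TW_\alpha\preceq D_L-D_L^2\preceq\tfrac14I.$$
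It follows that $\sum\delta(W_\alpha)\le\tau_0$ and $\sum\|W_\alpha\|_F^2\le t-t^2/k$. Also,
$$\mathcal O=2\sum\langle W_\alpha,E_{HL}(\Delta_\alpha)\rangle.\tag{23}$$

We bound (23) by the truncation method from the noncommutative Grothendieck and Khintchine inequalities (Pisier, 1978; Haagerup and Musat, 2007). Call a finite family $(X_\alpha)$ *$b$-bounded* if $R:=\sum X_\alpha X_\alpha^T\preceq b^2I$ and $\sum X_\alpha^TX_\alpha\preceq b^2I$. Put $\hat X=\sum\varepsilon_\alpha X_\alpha$. Averaging over independent signs gives
$$\operatorname{avg}(\hat X\hat X^T)^2=R^2+\sum_{\alpha<\beta}(X_\alpha X_\beta^T+X_\beta X_\alpha^T)^2\preceq3b^2R.$$
Let $X^\flat$ be $\hat X$ with its singular values truncated at $\theta b$, and let $X^\sharp=\hat X-X^\flat$. Since $(\sigma-\theta b)_+\le\sigma^2/(4\theta b)$,
$$\operatorname{avg}X^\flat X^{\flat T}\preceq R,\qquad\operatorname{avg}X^\sharp X^{\sharp T}\preceq\frac3{16\theta^2}R.\tag{24}$$
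The transposed inequalities also hold. A random matrix is itself a finite family, once its values are weighted by the square roots of their probabilities.

Let $M_1<\infty$ be the supremum of (23) over all families satisfying (22) and all $\frac12$-bounded families with $\sum\delta(W_\alpha)\le\tau_0$. Take $\theta=3\sqrt3/4$. Write (23) as the average of $2\langle\hat W,E_{HL}(\hat\Delta)\rangle$, and split it into the contributions of $(W^\flat,\Delta^\flat)$, $(W^\sharp,\Delta^\flat)$ and $(\hat W,\Delta^\sharp)$.

By (18), applied to $(2W^\flat/\theta,\Delta^\flat/\theta)$, the first contribution is at most $\theta^2e+2\tau_0$. By (24), each of the others is at most $M_1/3$. Hence
$$\mathcal O\le M_1\le6(\tau_0+e).\tag{25}$$

For a second bound, put $|W|_e^2=\delta(W)+e\|W\|_F^2$. Scaling $W$ in (18) gives $\langle W,E_{HL}(\Delta)\rangle\le\sqrt e\,|W|_e$ on $\mathbb B$. Let $M_2<\infty$ be the supremum of (23) under (22) and $\sum|W_\alpha|_e^2\le1$. Truncating only $\hat\Delta$, with $\theta=\sqrt3/2$, gives $M_2\le\sqrt{3e}+M_2/2$. Consequently,
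$$\mathcal O\le2\sqrt{3e\big(\tau_0+e(t-t^2/k)\big)}\le2\sqrt2\big(\tau_0+e(t-t^2/k)\big)+1.1e.\tag{26}$$

**Step 6: conclusion.** Combining (17), (20) and (25) gives $\varphi(E)\le10^4(\tau_0+e)$. Combining (17), (21), (26) and $2t-t^2/k\le k$ gives
$$\varphi(E)\le3\sqrt2\,\tau_0+(2\sqrt2k+2.1)e.$$
These two bounds prove (15), and hence Theorem 2. ∎

### 4.4 Proof of Theorem 3

Given a simple graph and an integer $c_0$, it is NP-hard to distinguish whether the maximum cut size $c$ satisfies $c\le c_0$ or $c\ge1.06c_0$ (Håstad, 2001; Crescenzi et al., 2001). We may assume that none of the $N$ vertices is isolated. Then $c\ge N/2$, so we may also assume that $c_0\ge N/2$.

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Form a list of pairs $(b_i,f_i)$, $i=1,\dots,k$, consisting of

- $(2e_a,e_a)$ for each vertex $a$;
- $(e_a+e_b,e_a-e_b)$ and $(e_a-e_b,e_a+e_b)$ for each edge $ab$.

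For $\|\Delta\|\le1$,
$$\begin{aligned}\sum_i(b_i^T\Delta f_i)^2&=4\sum_a\Delta_{aa}^2+2\sum_{\text{edges }ab}\big[(\Delta_{aa}-\Delta_{bb})^2+(\Delta_{ab}-\Delta_{ba})^2\big]\\&\le4\|\Delta\|_F^2+2\sum_{\text{edges }ab}(\Delta_{aa}-\Delta_{bb})^2\le4N+8c=:v.\end{aligned}$$
Equality holds for a diagonal sign matrix, and $v\le4k$.

Let $n=2k$ and $R=100k$. Put $S=S_H\oplus(-S_H)$, with $S_H=\frac12\operatorname{diag}(R^{4i})_{i=1}^k$. Let $B_H$ have rows $R^ib_i^T$, let $F_L$ have rows $R^if_i^T$, and let $B_L=F_H=0$. Then $E=B\Delta F^T+F\Delta^TB^T$ has zero diagonal blocks, and
$$(E_{HL})_{ij}=R^{i+j}b_i^T\Delta f_j,\qquad\delta(W)=\sum d_{ij}W_{ij}^2,\qquad d_{ij}=\tfrac12(R^{4i}+R^{4j}).$$

For $\gamma\in\{1,1.01\}$, let $e(\gamma)=\max_{\|\Delta\|\le\gamma}\Lambda_k(S+E(\Delta))-\Lambda_k(S)$. A projection in $\mathcal F$ with off-diagonal block $W$ satisfies $\operatorname{tr}\Pi S\le\Lambda_k(S)-\delta(W)$. Using this for the upper bound and (18) for the lower bound, and optimizing over $W$, we obtain
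$$\max_{\|\Delta\|\le\gamma}\sum_{i,j}\frac{(E_{HL})_{ij}^2}{d_{ij}+e(\gamma)}\le e(\gamma)\le\max_{\|\Delta\|\le\gamma}\sum_{i,j}\frac{(E_{HL})_{ij}^2}{d_{ij}}.$$
The weight $R^{2i+2j}/d_{ij}$ equals $1$ if $i=j$, and is at most $2/R^2$ otherwise. Also, $(b_i^T\Delta f_j)^2\le8\gamma^2$. The upper bound thus gives $e(\gamma)\le\gamma^2v+0.01\le5k$. The lower bound then gives $e(\gamma)\ge\gamma^2v(1-5k/R^4)\ge\gamma^2v-0.01$.

Let $v_0=4N+8c_0\le16c_0$. If $c\le c_0$, then $e(1.01)<1.025v_0$. If $c\ge1.06c_0$, then $v\ge1.03v_0$, so $e(1)>1.025v_0$. Finally, take
$$A=\frac S2-\frac{\Lambda_k(S)+1.025v_0}{2k}I,\qquad C=F^T.$$
Then $\rho_I(\gamma)=e(\gamma)-1.025v_0$, and all the data have polynomial bit length. ∎

## 5. An application: $2$-contraction of a damped oscillator

A simple example separates Theorem 1 from the $k$-ARI. Fix $a>1$, put $b=2a+6$, and take
$$A=\begin{bmatrix}-1&b&0\\-b&-1&0\\0&0&-a\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\\0\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0\end{bmatrix},\qquad\Phi(y)=\gamma\sin y.$$

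**Proposition 2.** *Theorem 1 certifies $2$-contraction for every $0<\gamma<2a+2$. Conditions (3)–(4), with $k=2$ and $\eta_1+\eta_2>0$, require $\gamma<4$, for every $Q$ and every rescaling of the input and output.*

*Proof.* Absorb $\gamma$ into $B$. The eigenvalues of $S_I(\Delta)$ are $-2\pm\gamma\Delta$ and $-2a$. With $\eta_1=\min\{4,2a+2-\gamma\}$, the affine matrix $M(\Delta)=-\eta_1I-S_I(\Delta)^{[2]}$ is positive semidefinite at $\Delta=\pm1$. The identities
$$2M(\Delta)=(1+\Delta)M(1)+(1-\Delta)M(-1),\qquad2(1\pm\Delta)=(1\pm\Delta)^2+(1-\Delta^2)$$
give (6) with $P=I$. Condition (7) holds with $\eta_2=0$.

Now suppose that (3)–(4) hold after some rescaling. Adding them at $y=0$ gives $\Lambda_2(R)<0$, where
$$R=\tilde A+\tilde A^T+uu^T+vv^T,\qquad uv^T=\gamma QBCQ^{-1},$$
with the original $B,C$. Since $\operatorname{tr}R\ge-4-2a$, we have $\lambda_3(R)>-4-2a$. Hence $\lambda_1(R)<-\lambda_3(R)<4+2a$.

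Let $\Pi$ be the orthogonal projection onto the $\tilde A$-invariant plane $Q(\mathbb R^2\times\{0\})$, which contains $u$. Then $0>\operatorname{tr}\Pi R=-4+|u|^2+|\Pi v|^2$, so $|u||\Pi v|<2$.

The restriction $N$ of $\tilde A+I$ to this plane has trace zero and determinant $b^2$. Splitting it into its symmetric and skew parts gives
$$\|N\|\le b+\lambda_1(N+N^T)\le b+\lambda_1(R)+2<2b.$$
Thus $\gamma b=|v^T(\tilde A+I)u|<4b$. ∎

The ratio of the two admissible gains is at least $(a+1)/2$, which is unbounded.

## 6. Conclusion

The $k$-ARI can be replaced by a weaker LMI whose loss of gain, relative to the best compound Euclidean norm, is bounded by an absolute constant. For a prescribed norm, a polynomial-size version has the same guarantee. When $k$ is part of the input, some constant loss is unavoidable for such tests unless P = NP.

The converse concerns constant compound Euclidean norms and feedbacks constrained only by their gain. It does not cover arbitrary norms, state-dependent metrics or diagonal nonlinearities. Extending it to those settings, and narrowing the gap between $1.01$ and $10^4$, remain open.
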